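# A smooth membrane whose high-frequency eigenvalues are PSPACE-hard under randomized reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth weight $w$ on the square is constructed for which the large Dirichlet eigenvalues of $-\Delta u=\lambda wu$ are hard to approximate. The weight is uniformly as close to one as desired and can be evaluated to $b$ digits in time polynomial in $b$. Weyl's law gives the $n$th eigenvalue with error $O(n^{1/2})$ in time polynomial in $\log n$. For this one weight and every $\epsilon>0$, reducing the error to $O(n^{1/2-\epsilon})$ is PSPACE-complete under randomized polynomial-time Turing reductions, with $n$ written in binary. Thus, unless PSPACE = BPP, no method of polylogarithmic cost improves on Weyl's law by a power of $n$ for this membrane.

## 1. Introduction

We study the vibrations of an inhomogeneous square membrane,

$$
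-\Delta u=\lambda wu\ \text{ in }[-1,1]^2,\qquad u=0\ \text{ on the boundary}.\tag{1.1}
$$

The weight $w$ is smooth, satisfies $1/2\le w\le2$, and equals one near the boundary. We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues and $k_n=\sqrt{\lambda_n}$ for the eigenfrequencies. Our subject is the cost of approximating $k_n$ when $w$ is fixed and $n$ is large.

Two kinds of methods are available for such problems. Eigensolvers, such as the operator version of FEAST by Horning and Townsend [12] and the boundary method of Barnett and Hassell [4], are accurate, but their cost grows like a power of the frequency. Asymptotic formulas cost only a power of $\log n$, but have limited accuracy. Horning and Townsend name the reconciliation of these two regimes in higher dimensions as the goal behind their work.

On an interval the two fit together well. Liouville–Green expansions give $k_n$ to any algebraic order [20], and in [12] the leading term already places a search region around a single eigenvalue. On the square, Weyl's law gives

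$$
k_n=\left(\frac{4\pi n}{\int w}\right)^{1/2}+O(1),\tag{1.2}
$$

which leaves about $\sqrt n$ eigenfrequencies in the interval of uncertainty. Under dynamical hypotheses the error can be reduced to $o(1)$, or to $O(1/\log n)$ on certain closed surfaces [6, 9, 24]. The round sphere shows that the remainder in Weyl's law can be sharp. It does not rule out better formulas, however, since its eigenvalues are explicit.

We show that the obstruction to better formulas is computational. We construct one smooth, rapidly computable weight for which access to $k_n$ with error $\exp(-(\log n)^\epsilon)$, for any $0<\epsilon<1$, allows every problem in PSPACE to be solved in randomized polynomial time (Theorem 6.2). Unless PSPACE = BPP, the error in (1.2) therefore cannot be reduced to $O(n^{-\epsilon})$ at polylogarithmic cost. Unless PSPACE ⊂ P/poly, this remains true after unlimited precomputation, provided that only polylogarithmically many precomputed bits are kept for each length of $n$ (Corollary 6.3).

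The main difficulty is that we can control only an exponentially small fraction of the spectrum, and the remaining eigenvalues might imitate any signal that we plant. The proof has four steps.

1. We write a reversible Turing machine as a product of planar shears. Its output appears in the binary digits of the *action* of a periodic orbit, and can be far longer than its memory.
2. We realize each shear exactly by a smooth optical element. Each computation then yields an open set of closed rays whose common length contains the output.
3. We show that these rays force narrow clusters of eigenfrequencies, at positions determined by that length.
4. We use the eigenvalue counting function to predict the output bit by bit. Each wrong prediction halves the number of eigenvalues that remain, and the cluster limits how often this can happen. A learning argument then removes all errors.

In the last step, the only information needed about the uncontrolled eigenvalues is Weyl's upper bound.

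The simulation of Turing machines by rays and particles goes back to Moore [18], whose encoding of a tape we use, and to Reif, Tygar, and Yoshida [23]. It has since been carried out in potential wells [26], planar billiards [17], and planar paraxial optics [1]. These results concern trajectories, and Miranda and Ramos [17] ask whether such barriers persist after quantization. For spectra and waves, the closest results that we know are the PSPACE-completeness of exponentially precise ground energies of many-body Hamiltonians [10] and the embedding of sparse linear systems in Maxwell's equations [3]. In both, the operator grows with the instance. Here the operator is fixed and the input is just $n$. That open sets of closed rays produce clusters is classical [21, 24], but we need a version with explicit dependence on the period. The learning argument is due to Impagliazzo and Wigderson [13] and Trevisan and Vadhan [27], and our use of it follows the treatment of incompressible strings by Allender et al. [2].

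Section 2 collects background and proves the upper bound. Sections 3 to 6 carry out the four steps in order.

## 2. Tame functions and polynomial space

PSPACE, BPP, and P/poly are the classes of problems solvable in polynomial space, in randomized polynomial time with bounded error, and by circuits of polynomial size, respectively. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.1. Tame functions

We want to exclude weights that are themselves hard to compute. A smooth function on a compact interval or rectangle is called *tame* if

- its derivatives of order $j\ge1$ are bounded by $(Cj)^{Cj}$, and
- it can be evaluated at a rational point to within $2^{-b}$ in time polynomial in $b$ and the length of the argument.

A tame constant is thus a polynomial-time computable number. The elementary functions are tame away from their singularities, and so are the usual cutoffs built from $e^{-1/x}$. All cutoffs below are of this kind and take values in $[0,1]$. We fix one, $\chi$, that equals one on $[-1,1]$ and vanishes outside $(-3/2,3/2)$.

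**Lemma 2.1.** *A tame function can be approximated uniformly to within $2^{-b}$ by a polynomial with rational coefficients, computed in time polynomial in $b$. Tameness is preserved by sums, products, composition, differentiation, integration in one variable, division by a nonvanishing function, and inversion of a univariate function with nonvanishing derivative.*

*Proof.* By the Leibniz and Faà di Bruno formulas, a derivative of order $j$ of a product, composition, reciprocal, or inverse is a sum of at most $(Cj)^{Cj}$ terms. Each term has $O(j)$ factors, whose orders of differentiation sum to $O(j)$. Hence the derivative bounds persist.

Apply this to the substitution of cosines for the variables and integrate by parts $j$ times. The Chebyshev coefficient of index $m\ne0$ is then at most $((Cj)^C/|m|)^j$. Taking $j$ proportional to $b$ shows that Chebyshev interpolation of degree polynomial in $b$ has error $2^{-b}$. Integrals are evaluated from this interpolant, derivatives by difference quotients, and inverses by bisection. ∎

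### 2.2. Upper bounds

Let $N(k)$ be the number of indices with $k_n\le k$. Odd reflection in the sides of the square turns the eigenfunctions of (1.1) into Laplace eigenfunctions of a smooth metric on a torus. Hörmander's theorem [11] for that torus gives

$$
N(k+1)-N(k)\le Ck,\qquad k\ge1.\tag{2.1}
$$

It also gives (1.2). Indeed, the spectral function of the torus at distance $d$ from the diagonal is $O(k+k^2(1+kd)^{-3/2})$, so the reflected terms in the method of images contribute $O(k)$ to $N(k)$. For tame $w$, the main term of (1.2) is computable in time polynomial in $\log n$. Our proofs use only (2.1) and the minimax bounds $c\sqrt n\le k_n\le C\sqrt n$.

Higher accuracy never requires much memory.

**Proposition 2.2.** *If $w$ is tame, then $k_n$ can be computed to within $2^{-b}$ in space polynomial in $b+\log n$.*

*Proof.* By the minimax principle, changing $w$ uniformly by a small $\delta$ changes $k_n$ by $O(\delta\sqrt n)$. We may therefore replace $w$ by a polynomial from Lemma 2.1. Bilinear finite elements of mesh width $h$ approximate $\lambda_n$ with relative error $O(h^2\lambda_n)$ when this quantity is small [25, Ch. 6]. Thus $h=2^{-O(b+\log n)}$ suffices.

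The stiffness and mass matrices $A$ and $B$ have exponential size, but each entry is a rational number computable in polynomial time. The number of discrete eigenvalues below a rational $\lambda$ is the number of negative eigenvalues of $A-\lambda B$. Descartes' rule reads this number from the signs of the coefficients of the characteristic polynomial. These coefficients are computed by uniform circuits of depth polylogarithmic in the matrix size [7], and hence in polynomial space. Bisection on $\lambda$ completes the computation. ∎

### 2.3. Two results from complexity theory

The first result is the synchronization theorem of Bernstein and Vazirani, with their terms "reversible", "normal form", and "stationary" written out. The *table* of a one-tape machine sends the current state and scanned symbol $(\sigma,a)$ to the new state and written symbol $(\sigma',a')$.

**Theorem 2.3** ([8, Section 4 and Appendix B]). *Let $\Pi$ be a length-preserving bijection of binary strings such that $\Pi$ and $\Pi^{-1}$ are computable in polynomial time. There is a one-tape machine, with initial state $\sigma_0$ and final state $\sigma_f$, that has the following properties. Its table, defined for $\sigma\ne\sigma_f$, is injective and never enters $\sigma_0$. Each step moves the head one cell, in a direction determined by the new state. Started on the first symbol of $x$, the machine replaces $x$ by $\Pi(x)$ and stops on the same cell, after a polynomial number of steps that depends only on the length of $x$.*

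**Theorem 2.4** ([27, Theorem 4.3]). *There are a PSPACE-complete function $f:\{0,1\}^*\to\{0,1\}$ and an integer $c_1$ with the following properties.*

1. *A polynomial-time algorithm computes $f(v)$ from values of $f$ on shorter strings.*
2. *A randomized polynomial-time algorithm, given access to any function that differs from $f$ on at most a fraction $h^{-c_1}$ of $\{0,1\}^h$, computes $f(v)$ with probability at least $2/3$ for each $v\in\{0,1\}^h$.*

## 3. A reversible machine built from shears

Fix a deterministic machine $\mathcal U$ that takes a string $d\in\{0,1\}^s$ and an integer $1\le j<2^s$, and halts with a bit $b_j(d)$ using $O(s)$ space. We choose $\mathcal U$ in section 6. Throughout, $s\ge2$. Our aim is to produce a periodic orbit whose action is

$$
\alpha(d)=\sum_{j=1}^{2^s-1}b_j(d)\,2^{-j}.
$$

### 3.1. A machine with a known period

If $j$ has binary digits $j_1\dots j_l$, let $\langle j\rangle=1j_11j_2\dots1j_l0$. None of these words is a prefix of another.

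**Lemma 3.1.** *There is a one-tape machine whose table is a permutation and whose head direction is determined by the new state. It has two distinguished states, called start and show. There are also integers $2^s\le T_s\le2^{Cs}$, computable in time polynomial in $s$, such that every $d\in\{0,1\}^s$ has a configuration in the start state with the following properties.*

1. *The configuration recurs after $T_s$ steps, and the start state does not occur in between. The head stays strictly inside a window of $S\le s^C$ cells.*
2. *In the show state, the word beginning at the head starts with $1$, with $00$, or with some $0\langle j\rangle$, $j<2^s$. The prefix $0\langle j\rangle$ is shown exactly $b_j(d)$ times per period.*
3. *The sequence of symbol replacements and head moves in one period reduces to the empty sequence by deleting trivial replacements and adjacent pairs of inverse operations.*

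*Proof.* Encode the configurations of $\mathcal U$ by $t=Cs$ bits. Let $\mathrm{next}$ be the one-step map, extended to fix halting configurations and invalid strings. Consider a memory consisting of a flag bit, a display of $2s+1$ bits, the string $d$, and $t$-bit registers $\mathrm{In},\mathrm{Out},R_1,\dots,R_t$, in this order. Addition is bitwise modulo two.

Following Bennett [5], let $P_0(X,Y)$ be the instruction that adds $\mathrm{next}(X)$ to $Y$. Let $P_i(X,Y)$ be the program

$$
P_{i-1}(X,R_i);\quad P_{i-1}(R_i,Y);\quad P_{i-1}(X,R_i).
$$

If $R_1,\dots,R_i$ are zero, then $P_i(X,Y)$ adds $\mathrm{next}^{2^i}(X)$ to $Y$ and changes nothing else.

Our full program flips the flag, runs one block for each $1\le j<2^s$, and flips the flag again. Block $j$ adds the initial configuration for $(d,j)$ to $\mathrm{In}$, runs $P_t(\mathrm{In},\mathrm{Out})$, and adds $\langle j\rangle$ to the beginning of the display if $\mathrm{Out}$ records the output one. It then repeats these three actions in the opposite order. There are

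$$
E_s=2+(2^s-1)(2\cdot3^t+4)
$$

instructions. Each is an involution of the memory. Each can be found from its index in polynomial time, using ternary digits within $P_t$.

Append a counter to the memory. Let $\Pi$ execute the instruction indicated by the counter, if there is one, and increment the counter cyclically. The total length is $O(s^2)$ and determines $s$. On other lengths let $\Pi$ be the identity. We start with flag one and with the display, registers, and counter zero.

Apply Theorem 2.3 to $\Pi$. In the resulting table, transfer the entry for $(\sigma_0,0)$ to $(\sigma_f,0)$. The new partial table $\mathcal T$ is injective, and it iterates $\Pi$ until the flag is one again. This takes $E_s\tau_s$ steps. Here $\tau_s$ is the time for one application of $\Pi$, which can be measured on any string of the right length.

Finally, we let the machine retrace its steps, as in [14]. Replace each state by two states $\sigma^\pm$, where $\sigma^+$ has the direction of $\sigma$ and $\sigma^-$ has the opposite direction. The direction of $\sigma_0$ is arbitrary. Whenever $\mathcal T(\sigma,a)=(\sigma',a')$, set

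$$
(\sigma^+,a)\mapsto(\sigma'^+,a'),\qquad(\sigma'^-,a')\mapsto(\sigma^-,a).
$$

Set $(\sigma^+,a)\mapsto(\sigma^-,a)$ outside the domain of $\mathcal T$, and $(\sigma^-,a)\mapsto(\sigma^+,a)$ outside its range. This table is a permutation. The machine runs forward, turns, undoes every step, and turns again. All three properties hold with start state $\sigma_0^+$, show state $\sigma_f^+$, and $T_s=2E_s\tau_s+2$. ∎

### 3.2. Writing the output into the action

For a tame, compactly supported function $\psi$, define the *shears*

$$
\begin{aligned}
V_\psi(q,p,\zeta)&=(q,\ p+\psi'(q),\ \zeta+\psi(q)),\\
H_\psi(q,p,\zeta)&=(q+\psi'(p),\ p,\ \zeta+p\psi'(p)-\psi(p)).
\end{aligned}
$$

The coordinate $\zeta$ records the action. Both maps preserve $d\zeta-p\,dq$ and commute with translations in $\zeta$. Moreover, $V_\psi V_\phi=V_{\psi+\phi}$ and $H_\psi H_\phi=H_{\psi+\phi}$. We use the same letters for the induced maps of the $(q,p)$-plane.

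**Proposition 3.2.** *There is a finite product $F$ of shears with the following property. For every $d\in\{0,1\}^s$ there is an open rectangle $D$, contained in a fixed square and with sides at least $C^{-S}$, such that*

1. *$F^{T_s}(q,p,\zeta)=(q,p,\zeta+\alpha(d))$ for $(q,p)\in D$, and*
2. *for $0<i<T_s$, the set $F^i(D)$ lies in a fixed bounded set at distance at least one from $D$, and the planar derivative of $F^i$ on $D$ has norm at most $C^S$.*

*Proof.* Let the alphabet in Lemma 3.1 be $\{0,\dots,A-1\}$. Put

$$
\beta=\frac1{2A},\qquad c_a=\frac{2a+1}A-1,\qquad \phi_a(q)=c_a+\beta q.
$$

The intervals $\phi_a([-3/2,3/2])$ are disjoint and lie in $[-1,1]$. For a word $u$, let $\phi_u=\phi_{u_1}\circ\cdots\circ\phi_{u_l}$ and $I_u=\phi_u([-1,1])$. Choose widely separated integers $e_\sigma$, one for each state, and set

$$
\tau_\sigma(q,p,\zeta)=(q+e_\sigma,\ p+e_\sigma,\ \zeta+e_\sigma q).
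$$

Conjugation by $\tau_\sigma$ sends a shear to the same type of shear with $\psi$ translated by $e_\sigma$.

A configuration in state $\sigma$ is represented by $\tau_\sigma(I_u\times I_v)$. Here $u$ is the part of the window read rightward from the head, and $v$ is the rest, read leftward. The map $F$ performs three operations in turn.

**(i) Output.** Apply $V_\psi$, where

$$
\psi(q+e_{\rm show})=\sum_{j\ge1}2^{-j}\chi\big(\phi_{0\langle j\rangle}^{-1}(q)\big).
$$

The word $\langle j\rangle$ has length $O(1+\log j)$. The $i$th derivative of the $j$th term is therefore bounded by $2^{-j}(Cij)^{Ci}$, and these bounds sum to at most $(C'i)^{C'i}$. Only $O(b)$ terms matter at accuracy $2^{-b}$, so $\psi$ is tame.

The $j$th term vanishes on $I_u$ whenever $u$ and $0\langle j\rangle$ differ in some position. Thus this shear adds $2^{-j}$ to $\zeta$ when the machine shows $0\langle j\rangle$, and has no other effect on the configurations of Lemma 3.1.

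**(ii) Replacement.** For the table entry $(\sigma,a)\mapsto(\sigma',a')$, we want to apply $\tau_{\sigma'}W_{a,a'}\tau_\sigma^{-1}$ on $\tau_\sigma(I_a\times[-1,1])$, where

$$
W_{a,a'}(q,p,\zeta)=(q+c_{a'}-c_a,\ p,\ \zeta).
$$

These rectangles have disjoint $q$-projections and are permuted by the desired maps. A $V$-shear lifts them to disjoint rows, an $H$-shear slides each row, and another $V$-shear lowers them into place. The result agrees with the desired map in the plane. Since both maps preserve $d\zeta-p\,dq$, they differ by a constant shift of $\zeta$ on each rectangle. These constants are tame. We remove them with one more $V$-shear whose $\psi$ is constant on each $q$-projection.

**(iii) Head move.** Use a $V$-shear to add $c_a/\beta$ to $p$ for $q\in I_a$. The resulting rows are disjoint, so an $H$-shear can subtract $c_a$ from $q$ on row $a$. Then apply

$$
\begin{pmatrix}g&0\\0&1/g\end{pmatrix}
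=\begin{pmatrix}1&g-g^2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-1/g&1\end{pmatrix}
\begin{pmatrix}1&g-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad g=1/\beta .
$$

Cut off all six functions $\psi$ outside a large interval. The product $M$ of these shears maps $I_{au}\times I_v$ onto $I_u\times I_{av}$, which is a move to the right. Its inverse is a move to the left. For each state apply $\tau_\sigma M^{\pm1}\tau_\sigma^{-1}$, according to the direction of $\sigma$. If the $e_\sigma$ are far enough apart, this does not affect the squares of other states.

On the rectangle of each configuration in the orbit, $F$ now equals $\tau_{\sigma'}M^{\pm1}W_{a,a'}\tau_\sigma^{-1}$ composed with the shift of $\zeta$ from (i). Over one period the maps $\tau_\sigma$ telescope, and the maps $M^{\pm1}$ and $W_{a,a'}$ cancel by Lemma 3.1. Only the shifts remain, and their sum is $\alpha(d)$.

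Let $D$ be the interior of the initial rectangle. The distance bound holds because the start state occurs once per period. The planar derivative of $F^i$ is $\operatorname{diag}(\beta^{-l},\beta^l)$, where $l$ is the displacement of the head and $|l|\le S$. ∎

The size of $D$ depends on the memory of the machine, but not on how many digits of $\alpha(d)$ we later use. Section 6 rests on this fact.

## 4. An exact optical realization

The rays of a refractive index $\nu$ are the geodesics of $\nu^2(dx^2+dy^2)$, and their lengths are measured in this metric. For (1.1), the index is $\sqrt w$. Our orbits have unbounded periods and use arbitrarily thin rectangles, so we realize the shears exactly, without a paraxial approximation.

### 4.1. A turning layer

Suppose that the index is an increasing function of $v$ in conformal coordinates $(u,v)$. A ray conserves its $u$-momentum $I$, satisfies $|du/dv|=I/\sqrt{\nu^2-I^2}$, and turns where $\nu=I$. The following is a local form of the Abel inversion used in lens design [16].

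**Lemma 4.1.** *Let $0<\delta<2I_0$ be tame constants. Suppose that a layer is described by $v=v_0(\nu)$ for $|\nu-I_0|\le\delta/2$, where $v_0$ is tame and $v_0'>0$. Fix $C_0$ and let $\rho>0$ be sufficiently small. Let $g$ be a tame function supported in $|I-I_0|\le C_0\rho$, with $|g'|\le C_0$.*

*Then there is a tame change of the index inside the layer, of size $O(\sqrt\rho)$ and depending only on $v$, with the following effect. Every ray arriving from larger $v$ with $|I-I_0|<\delta/4$ returns with the additional displacement $g(I)$ in $u$.*

*Proof.* Let $\chi_1$ be a cutoff that equals one for $\nu\ge I_0-\delta/4$ and vanishes near $I_0-\delta/2$. Set

$$
a(\nu)=-\frac{\chi_1(\nu)}\pi\int_0^\infty g(\nu\cosh t)\,dt .
$$

The integrand is supported on a set of measure $O(\sqrt\rho)$, so $\|a\|_{C^1}=O(\sqrt\rho)$. Hence $v_0+a$ has positive derivative, and it agrees with $v_0$ near both ends of the layer. Take its inverse as the new index, which is tame by Lemma 2.1.

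For $|I-I_0|<\delta/4$, use the identity

$$
\int_I^J\frac{2\nu\,d\nu}{\sqrt{(\nu^2-I^2)(J^2-\nu^2)}}=\pi
$$

and an integration by parts to obtain

$$
-\int_I^\infty g(J)\,dJ=\int_I^\infty\frac{2\nu a(\nu)}{\sqrt{\nu^2-I^2}}\,d\nu=-2\int_I^\infty a'(\nu)\sqrt{\nu^2-I^2}\,d\nu .
$$

Differentiation gives $g(I)=2I\int_I^\infty a'(\nu)(\nu^2-I^2)^{-1/2}\,d\nu$. The right-hand side is the additional displacement. ∎

### 4.2. A cell for each shear

Fix a rational $0<\delta\le1/10$. Let $\chi_0$ be a cutoff supported in $[1,4]$ and equal to one on $[3/2,3]$. Consider the waveguide

$$
\nu_0(y)=1-\delta(|y|-1)\chi_0(|y|),
$$

and put $\theta_0=\arccos(1-\delta)$, so that $\cot\theta_0>2$. A ray crossing $y=0$ at an angle $\theta$ near $\theta_0$ turns near $y=\pm2$. In one full oscillation it advances by

$$
X(\theta)=4\int_0^{3/2}\frac{I\,dy}{\sqrt{\nu_0^2-I^2}}+\frac{4I}\delta\operatorname{arccosh}\frac{1-\delta/2}{I},\qquad I=\cos\theta .
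$$

This function is tame. Put $X_0=X(\theta_0)$, and call the strip $-3/4\le x\le X_0-3/4$ a *cell*.

Let $e_\theta=(\cos\theta,\sin\theta)$ and $r_0=\frac14(-\sin\theta_0,\cos\theta_0)$. A straight ray through $r$ with direction $e_\theta$ is given the coordinates

$$
q=\theta-\theta_0,\qquad p=(r-r_0)\times e_\theta-\tfrac14 .
$$

Rays with small $q$ and $p$ enter and leave the cell in the flat core $|y|<1$. On leaving, we measure their coordinates from $r_0+(X_0,0)$.

**Lemma 4.2.** *For every sufficiently small rational $\rho>0$, there is a tame function $B(q,p)$ with the following property. Let $Z$ be $V_\psi$ or $H_\psi$, where $\psi$ is supported in $(-\rho,\rho)$ and $|\psi''|\le1$. Then there are a tame constant $\ell_Z$ and a tame index $\nu$ on the cell such that*

1. *$|\nu-\nu_0|\le\delta$, and $\nu=\nu_0$ near the ends of the cell and for $|y|\ge3$, and*
2. *a ray entering with $|q|,|p|<\rho$ stays in $|y|<3$, leaves with coordinates $(q',p')$, and has length*
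$$
\ell_Z+\zeta'+B(q',p')-B(q,p),\qquad\text{where }(q',p',\zeta')=Z(q,p,0).\tag{4.1}
$$

*Proof.* Suppose first that $Z=V_\psi$. Apply Lemma 4.1 to the layer $3/2\le y\le5/2$, with $(u,v)=(x,-y)$, $I_0=1-\delta$, and

$$
g(\cos\theta)=\chi\Big(\frac q{2\rho}\Big)\big(X_0-X(\theta)\big)+\frac{\psi'(q)}{\sin\theta}.\tag{4.2}
$$

Since $X_0-X(\theta)=O(q)$, the derivative of $g$ is bounded independently of $\rho$.

For small $\rho$, our rays meet this layer only where $2<x<X_0/2-2$. We may therefore cut off the change of index outside $0<x<X_0/2$ without affecting them. After one oscillation, the outgoing line is the incoming line translated horizontally by $X_0+\psi'(q)/\sin\theta$. Thus $q'=q$ and $p'=p+\psi'(q)$.

For $Z=H_\psi$, keep only the first term of (4.2). The oscillation then acts as the identity for $|q|\le2\rho$. In coordinates given by the polar angle $u$ about $r_0$ and $v=\log|r-r_0|$, the flat core has index $e^v$, and the conserved momentum is $p+1/4$. Apply Lemma 4.1 there, with $I_0=1/4$ and $g(I)=\psi'(I-1/4)$.

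This creates a radial lens within distance $0.55$ of the origin. Our rays meet it once, before reaching the upper layer. It rotates each of them about $r_0$ through the angle $\psi'(p)$. Hence $q'=q+\psi'(p)$ and $p'=p$, and $|q'|<2\rho$ as required.

It remains to compute the length. On the entry line, the one-form $e_\theta\cdot dr$ equals $p\,dq+dB$, where $B=(r-r_0)\cdot e_\theta+q/4$. The same identity holds on the exit line. By the first variation formula, the differential of the length is

$$
p'dq'-p\,dq+dB(q',p')-dB(q,p).
$$

Since $d\zeta'=p'dq'-p\,dq$ and the box $|q|,|p|<\rho$ is connected, (4.1) holds with one constant $\ell_Z$.

This constant can be computed from the ray $q=p=0$. Its length consists of straight segments and integrals $\int\nu^2(\nu^2-I^2)^{-1/2}dv$. Near the turning points, the substitution $\nu=I\cosh t$ makes the integrands tame. Therefore $\ell_Z$ is tame. ∎

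### 4.3. A ring of cells in the square

Let $\Phi_t$ be the Hamiltonian flow of $\omega(r,\xi)=|\xi|/\sqrt{w(r)}$. On $\{\omega=1\}$, the time $t$ is length along a ray.

**Theorem 4.3.** *Let $0<\eta\le1/2$. There are a tame weight $w$, with $|w-1|\le\eta$ and $w=1$ near the boundary, tame constants $\gamma_0,\gamma_1>0$, and a compact surface $\Sigma\subset\{\omega=1\}$ transverse to the flow, with the following property.*

*For every $d\in\{0,1\}^s$ there is an open coordinate rectangle $D\subset\Sigma$ on which $\Phi_L$ is the identity, where*

$$
L=\gamma_0T_s+\gamma_1\alpha(d).\tag{4.3}
$$

*The rays from $D$ stay a fixed distance from the boundary. With $\Lambda=2^{s^C}$, the sides of $D$ are at least $1/\Lambda$, we have $1\le L\le\Lambda$, and*

$$
\|d\Phi_t(z)\|\le\Lambda,\qquad|\Phi_t(z)-z'|\ge c\big(\min\{|t|,1\}+|z-z'|\big)\tag{4.4}
$$

*for $z,z'\in D$ and $|t|\le L/2$. The constants do not depend on $s$ or $d$.*

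*Proof.* Conjugate the map $F$ of Proposition 3.2 by $(q,p,\zeta)\mapsto(\kappa q,\kappa p,\kappa^2\zeta)$. This replaces each $\psi$ by $\kappa^2\psi(\cdot/\kappa)$. For small rational $\kappa$, all supports lie in $(-\rho,\rho)$, and all intermediate points of our orbits lie well inside the box $|q|,|p|<\rho$. Split each shear into equal parts with $|\psi''|\le1$.

Place the corresponding cells side by side, and append cells with $\psi=0$ until there are $G$ in total. Identify the two ends, and put $R=GX_0/(2\pi)$. Map the resulting cylinder conformally into the plane by

$$
(x,y)\mapsto\tfrac12e^{(y+ix)/R},\qquad\text{and set}\qquad w=\nu(x,y)^2\,e^{-2\chi(y/4)y/R}.
$$

Then $w=1$ outside the annulus $|y|\le6$. For small $\delta$ and large $G$, this annulus lies inside the square and $|w-1|\le\eta$. The weight is tame by Lemma 2.1. For $|y|\le4$, its metric is that of the waveguide with all lengths divided by $2R$.

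Let $\Sigma$ consist of the rays entering the first cell with $|q|,|p|\le\rho$. One circuit of the ring applies the rescaled map $F$. When we sum (4.1) over $T_s$ circuits, the terms involving $B$ cancel. This gives (4.3), with $\gamma_0=\sum\ell_Z/(2R)$ and $\gamma_1=\kappa^2/(2R)$. Each circuit has length between one and $C$. Since $T_s\to\infty$ and $\alpha(d)<1$, it follows that $\gamma_0>0$.

The tangent space of phase space splits invariantly into the flow direction, the direction of dilation in $\xi$, and the plane $\{d\omega=0,\ \xi\cdot dr=0\}$. The map $d\Phi_t$ is uniformly bounded on the first two. At returns to $\Sigma$, its action on the third is identified with the derivative of the return map by uniformly bounded isomorphisms. Proposition 3.2 bounds this derivative by $C^S$, and the time between returns is bounded. This proves the first inequality in (4.4) for $0\le t\le L$.

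The map $\Phi_L$ commutes with the flow and with dilations. It is therefore the identity on a neighborhood of $D$ in phase space, so $d\Phi_t(z)$ is $L$-periodic in $t$. Hence the first inequality holds for all $t$.

For the second inequality, suppose that $\Phi_t(z)$ is close to $z'$. By transversality, $\Phi_t(z)=\Phi_{t'}(z'')$ for some $z''\in\Sigma$ with $|t'|+|z''-z'|\le C|\Phi_t(z)-z'|$. All returns of the ray other than $z$ are a fixed distance from $D$. Therefore $z''=z$ and $t'=t$. ∎

## 5. A spectral cluster theorem

From now on $w$ is the weight of Theorem 4.3. We need clusters to appear as soon as the frequency exceeds a fixed power of $\Lambda$, because such frequencies have only polynomially many digits in $s$.

**Theorem 5.1.** *Let $D$, $L$, and $\Lambda$ be as in Theorem 4.3. Either for all even $m$ or for all odd $m$, the following holds. If $k=\pi m/L\ge\Lambda^C$, then*

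$$
\#\{n:|k_n-k|\le k^{-1/5}\}\ \ge\ \frac{k}{\Lambda^C\log k}.
$$

*The constant $C$ does not depend on $s$, $d$, or $m$.*

*Proof.* **(i) Wave packets.** For $z\in D$, write $\Phi_t(z)=(r(t),\xi(t))$. Define $2\times2$ matrices by

$$
\begin{pmatrix}Q\\P\end{pmatrix}=d\Phi_t(z)\begin{pmatrix}I\\iI\end{pmatrix},\qquad\Gamma=PQ^{-1}.
$$

Since the flow is symplectic, $Q^TP=P^TQ$ and $Q^*P-P^*Q=2iI$. Hence $\|Q^{-1}\|\le\|P\|$, the matrix $\Gamma$ is symmetric, and $\operatorname{Im}\Gamma=(QQ^*)^{-1}$. By (4.4) and the linearized flow equations, $Q^{\pm1}$, $\Gamma$, their first two time derivatives, and $(\operatorname{Im}\Gamma)^{-1}$ are bounded by $\Lambda^C$.

With $y=r-r(t)$, define the Gaussian packet [22]

$$
U_z(t,r)=k^{1/2}\chi_2(y)\,a(t)\,e^{ik\varphi},\qquad\varphi=\xi(t)\cdot y+\tfrac12y^T\Gamma y,\qquad a=\big(w(r(t))\det Q\big)^{-1/2}.
$$

Here $\chi_2$ is a cutoff of fixed small radius that equals one near zero. The square root is continuous in $t$ and positive at $t=0$.

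Hamilton's equations and the Riccati equation for $\Gamma$ say that $w\varphi_t^2-\nabla\varphi\cdot\nabla\varphi$ is $O(|y|^3)$. To check the amplitude, put $e=\xi/|\xi|$, $g_1=e\cdot\nabla w^{-1/2}$, and $g_2=\operatorname{tr}((I-ee^T)\Gamma)$. At $y=0$,

$$
\varphi_t=-1,\qquad w\varphi_{tt}-\Delta\varphi=wg_1-g_2,\qquad(\log\det Q)'=g_1+g_2/w .
$$

It follows that $2a'/a=g_1-g_2/w$, so the transport term $2w\varphi_ta'+(w\varphi_{tt}-\Delta\varphi)a$ vanishes at $y=0$. Therefore

$$
|(w\partial_t^2-\Delta)U_z|\le\Lambda^Ck^{1/2}\big(k^2|y|^3+k|y|+1\big)e^{-k|y|^2/\Lambda^C}\le\Lambda^Ck\,e^{-k|y|^2/\Lambda^C}.\tag{5.1}
$$

**(ii) Quasimodes.** Since $d\Phi_L=I$ on $D$, we have $U_z(t+L)=\pm U_z(t)$. By continuity, the sign is the same throughout $D$. Choose the parity of $m$ so that $e^{ikt}U_z(t)$ is $L$-periodic, and set

$$
v_z=k^{1/2}\int_{-L/2}^{L/2}e^{ikt}U_z(t)\,dt .
$$

Two integrations by parts give

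$$
(-\Delta-k^2w)v_z=k^{1/2}\int_{-L/2}^{L/2}e^{ikt}(w\partial_t^2-\Delta)U_z\,dt .
$$

Split the period into $O(L)$ intervals on which $|r(t)-r(t')|\ge c|t-t'|$. The time integral of $e^{-k|y|^2/\Lambda^C}$ over one such interval has squared $L^2$ norm at most

$$
\Lambda^Ck^{-1}\iint e^{-k|t-t'|^2/\Lambda^C}\,dt\,dt'\le\Lambda^Ck^{-3/2}.
$$

By (5.1), we conclude that $\|(-\Delta-k^2w)v_z\|\le\Lambda^Ck^{3/4}$.

Let $\mathcal P$ be the spectral projector for the eigenfrequencies with $|k_n-k|\le k^{-1/5}$. All other eigenvalues satisfy $|\lambda_n-k^2|\ge k^{4/5}$. The weighted and unweighted $L^2$ norms are equivalent, so

$$
\|(I-\mathcal P)v_z\|\le\Lambda^Ck^{-1/20}.\tag{5.2}
$$

**(iii) Linear independence.** Let $(\cdot,\cdot)$ be the unweighted inner product. Evaluating the Gaussian integral gives

$$
|(U_{z'}(0),U_z(t))|\le\Lambda^C\exp\big(-k|\Phi_t(z)-z'|^2/\Lambda^C\big).\tag{5.3}
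$$

The cutoffs contribute at most $\Lambda^Ce^{-k/\Lambda^C}$, which is absorbed in this bound.

Let $\mathcal Z\subset D$ be a square grid with spacing $\Lambda^{C_1}(\log k/k)^{1/2}$. Then $k/(\Lambda^C\log k)\le|\mathcal Z|\le Ck$. Consider the matrices

$$
A_{z'z}=(U_{z'}(0),v_z),\qquad A^0_{z'z}=(U_{z'}(0),U_z(0)),\qquad z,z'\in\mathcal Z .
$$

For large $C_1$, (4.4) and (5.3) show that their off-diagonal entries are at most $k^{-2}$. In particular, $\|A^0\|\le C$.

Fix a small $t_0$. By (4.4) and (5.3), times $|t|\ge t_0$ contribute at most $k^{-2}$ to $A_{zz}$. The remaining part is $k^{3/2}$ times an integral in $(t,r)$ with oscillatory factor $e^{ik\Psi}$, where

$$
\Psi(t,r)=t+\varphi(t,r)-\overline{\varphi(0,r)}.
$$

This phase vanishes, together with its gradient, at $(0,r(0))$, and $\operatorname{Im}\Psi\ge c(t^2+|r-r(0)|^2)$. For $|t|\le t_0$, all derivative bounds depend only on $w$. Rescaling the three variables by $k^{1/2}$ gives

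$$
|A_{zz}|=(2\pi)^{3/2}a(0)^2|\det\Psi''(0,r(0))|^{-1/2}+O(k^{-1/2})\ge c .
$$

The off-diagonal part of $A$ has norm $O(1/k)$. Hence all singular values of $A$ are at least $c$.

Finally, put $E_{z'z}=(U_{z'}(0),(I-\mathcal P)v_z)$. The rank of $A-E$ is at most that of $\mathcal P$. By the Eckart–Young theorem and (5.2),

$$
c^2\big(|\mathcal Z|-\operatorname{rank}\mathcal P\big)\le\|E\|_F^2\le\|A^0\|\,|\mathcal Z|\,\Lambda^Ck^{-1/10}.
$$

Once $k$ exceeds a sufficiently large power of $\Lambda$, this gives $\operatorname{rank}\mathcal P\ge|\mathcal Z|/2$. ∎

Theorem 5.1 shows that the correct value of $\alpha(d)$ produces a cluster. It does not show that incorrect values produce none, so we cannot simply read the output from the spectrum.

## 6. Computing with the eigenvalues

Fix $0<\epsilon<1$. An *$\epsilon$-approximation* of the spectrum is a sequence of rational numbers $\tilde k_n$, each with $O(\log n)$ bits, such that

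$$
|\tilde k_n-k_n|\le\exp\big(-(\log n)^\epsilon\big)\qquad\text{for all large }n.\tag{6.1}
$$

An algorithm with access to this sequence may request $\tilde k_n$ by writing $n$ in binary.

### 6.1. The counting function as a predictor

Given $s$ and $K$, put $J=K^{\lceil2/\epsilon\rceil}$ and assume that $J+K<2^s$. Call $y\in\{0,1\}^K$ *admissible* if some $d\in\{0,1\}^s$ has $b_{J+i}(d)=y_i$ for $1\le i\le K$, and $b_j(d)=0$ for all other $j$.

**Proposition 6.1.** *There is an integer $c_0$, independent of $\epsilon$, with the following property. Given an $\epsilon$-approximation, let $s$ be large, $K\ge s^{c_0}$, and $J+K<2^s$. There is a deterministic algorithm with access to $\tilde k$ that takes $s$, $K$, and $y_1\dots y_{i-1}$, and guesses $y_i$ in time polynomial in $K$. For each admissible $y$, at most $s^{c_0}$ of its $K$ guesses are wrong.*

*Proof.* Take $c_0$ so large that $T_s,\Lambda\le2^K$. For the two integers $m\in\{2^JT_s,\,2^JT_s+1\}$, define

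$$
\kappa_m(Y)=\frac{\pi m}{\gamma_0T_s+\gamma_12^{-J-K}Y},\qquad-1\le Y\le2^K .
$$

These functions satisfy

$$
\kappa_m(Y)=\frac{\pi2^J}{\gamma_0}+O(1),\qquad-\kappa_m'(Y)\ge\frac{c\,2^{-K}}{T_s}\ge c\,4^{-K}.\tag{6.2}
$$

They can be evaluated to $O(K)$ binary places in time polynomial in $K$, because $T_s$ is known and $\gamma_0,\gamma_1$ are tame.

For $2^J\le n\le2^{3J}$, the error in (6.1) is at most $e^{-cK^2}$. Given a half-integer $Y$, compute $\kappa_m(Y)$ to within $8^{-K}/2$. Bisection over this range of $n$ finds an index such that $\tilde k_n$ is at most the computed value and $\tilde k_{n+1}$ exceeds it. Monotonicity of $\tilde k$ is not needed. Call this index $\tilde N_m(Y)$. Then

$$
N\big(\kappa_m(Y)-8^{-K}\big)\le\tilde N_m(Y)\le N\big(\kappa_m(Y)+8^{-K}\big).\tag{6.3}
$$

Identify $y\in\{0,1\}^K$ with the integer $Y$ having these binary digits, and set

$$
\mu(y)=\sum_m\Big[\tilde N_m(Y-\tfrac12)-\tilde N_m(Y+\tfrac12)\Big].
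$$

By (6.2) and (6.3), each bracket is at least the number of eigenfrequencies within $8^{-K}$ of $\kappa_m(Y)$. In particular, $\mu(y)\ge0$.

For a shorter word $u$, let $\mu(u)$ be the sum of $\mu(y)$ over all extensions of $u$. This sum telescopes, so it can be computed with four bisections. After seeing $u$, the algorithm guesses one if $\mu(u1)>\mu(u0)$, and zero otherwise. This is the halving rule of online learning [15].

By (2.1) and (6.2), the empty word has $\mu\le C2^J$. If $y$ is admissible, then $\alpha(d)=2^{-J-K}Y$ for some $d$, and so $\kappa_m(Y)=\pi m/L$ with $L$ as in (4.3). Since $J\ge K^2$, this frequency exceeds $\Lambda^C$ and satisfies $\kappa_m(Y)^{-1/5}\le8^{-K}$. Theorem 5.1 applies to one of the two values of $m$ and gives

$$
\mu(y)\ge\frac{c\,2^J}{\Lambda^CJ}.
$$

Along the prefixes of $y$, the value of $\mu$ never increases, and it drops by a factor of at least two at each wrong guess. The number of wrong guesses is therefore at most $\log_2(C\Lambda^CJ)$. Since $\log_2\Lambda=s^C$ and $\log_2J<s$, this is at most $s^{c_0}$ for a suitable $c_0$. ∎

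The bound on the number of mistakes does not grow with $K$. We can therefore make the error rate smaller than any given inverse polynomial in $s$.

### 6.2. Hardness of the high-frequency eigenvalues

**Theorem 6.2.** *For every $0<\eta\le1/2$ there is a tame weight $w$, with $|w-1|\le\eta$ and $w=1$ near the boundary, for which the eigenfrequencies of (1.1) have the following properties.*

1. *The number $k_n$ can be computed to within $2^{-b}$ in space polynomial in $b+\log n$.*
2. *For every $0<\epsilon<1$ and every $\epsilon$-approximation $\tilde k$, each problem in PSPACE can be solved with bounded error in randomized polynomial time with access to $\tilde k$.*

*Proof.* The first statement is Proposition 2.2. For the second, let $f$ and $c_1$ be as in Theorem 2.4. We begin by choosing $\mathcal U$ to compute the Nisan–Wigderson generator [19] for $f$.

Given integers $h$ and $e$, let $\mathbb F$ be the field whose order is the power of two in $[h,2h)$. Fix $h$ of its elements. List the $K=|\mathbb F|^e$ polynomials of degree less than $e$, and let $S_1,\dots,S_K$ be their graphs over these elements. These are sets of size $h$ in a universe of size at most $2h^2$. Any two of them share fewer than $e$ points.

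The machine $\mathcal U$ reads $d$ as a padded list of $h$, $e$, $J$, and a binary assignment $x$ on the universe. It outputs

$$
b_{J+i}(d)=f(x|_{S_i}),\qquad1\le i\le K .
$$

It outputs zero at all other positions, and also if $d$ is malformed or the computation would need more than $s$ cells. Let $w$ be the weight from Theorem 4.3 for this machine. Since $e$ and $J$ are part of $d$, the weight does not depend on them or on $\epsilon$.

There is an integer $c_2$, depending only on $f$, such that $s=h^{c_2}$ provides enough room whenever $e$ is fixed, $J$ is polynomial in $h$, and $h$ is large. Take $e=c_0c_2+c_1+1$ and $J=K^{\lceil2/\epsilon\rceil}$. For large $h$, Proposition 6.1 applies, every string $y_i=f(x|_{S_i})$ is admissible, and

$$
s^{c_0}/K\le h^{-c_1}/10.\tag{6.4}
$$

We now follow [13, 27]. To compute $f$ on strings of length $H$, we construct deterministic procedures for the lengths $h=1,\dots,H$ in turn. Bounded lengths are handled by a table. Suppose that correct procedures for all lengths below $h$ are available. A *trial* consists of the following steps.

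1. Choose $i\in\{1,\dots,K\}$ and the bits of $x$ outside $S_i$ uniformly at random.
2. For each $l<i$, tabulate $f(x|_{S_l})$ as a function of the fewer than $e$ bits in $S_l\cap S_i$. These at most $2^eK$ values are obtained from part 1 of Theorem 2.4 and the earlier procedures.
3. For $v\in\{0,1\}^h$, let $g(v)$ be the guess of Proposition 6.1 for $y_i$ when $x|_{S_i}=v$. The required bits $y_1,\dots,y_{i-1}$ are read from the tables.
4. Choose and store random bits for the algorithm in part 2 of Theorem 2.4. The trial's answer at $v$ is the output of that algorithm with access to $g$.

By (6.4), the expected fraction of strings on which $g$ differs from $f$ is at most $h^{-c_1}/10$. By Markov's inequality, this fraction is at most $h^{-c_1}$ with probability at least $9/10$. For each $v$, a trial is therefore correct with probability at least $\frac9{10}\cdot\frac23=\frac35$.

Take the majority of $CH$ independent trials. By Hoeffding's inequality and a union bound, it is correct on all of $\{0,1\}^h$, except with probability at most $4^{-H}$. The resulting procedure uses its stored tables and $\tilde k$, but does not call the earlier procedures. Running times therefore do not compound, and the whole construction takes time polynomial in $H$. It fails with probability at most $H4^{-H}\le1/4$. Since $f$ is PSPACE-complete, the theorem follows. ∎

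The consequences for eigensolvers and asymptotic formulas are as follows.

**Corollary 6.3.** *Let $w$ be the weight of Theorem 6.2, and let $\epsilon>0$.*

1. *Unless PSPACE = BPP, no deterministic or bounded-error randomized algorithm computes $\lambda_n$ with error $O(n^{1/2-\epsilon})$ in time polynomial in $\log n$.*
2. *Unless PSPACE ⊂ P/poly, no circuits of size polynomial in $\log n$ do so. This excludes every formula of that accuracy that can be evaluated in polylogarithmic time from $n$ and the leading digits of finitely many real constants, computable or not.*
3. *Unless PSPACE = BPP, no algorithm takes $n$ and a polynomial weight with rational coefficients and values in $[1/4,4]$, and computes its $n$th Dirichlet eigenvalue to within $n^{1/2-\epsilon}$ in time polynomial in $\log n$, the degree, and the bit length of the coefficients.*

*Proof.* An error of $O(n^{1/2-\epsilon})$ in $\lambda_n$ gives an error of $O(n^{-\epsilon})$ in $k_n$. After rounding, this satisfies (6.1) with exponent $1/2$.

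For a randomized algorithm, take medians to make the failure probability of each request negligible, and store the answers so that repeated requests agree. Apart from these failures, the answers are values of a random sequence that satisfies (6.1) and is independent of the reduction's random bits. Theorem 6.2 gives the first statement. The second follows because the random bits of a polynomial-size circuit can be fixed.

For the third statement, use Lemma 2.1 to replace $w$ by a polynomial within $n^{-2}$ of it. This takes time polynomial in $\log n$ and changes $\lambda_n$ by $O(1/n)$. The first statement now applies. ∎

## Conclusions

For one smooth membrane, Weyl's law determines the eigenfrequencies to within $O(1)$ at polylogarithmic cost, while any improvement by a power of $n$ is PSPACE-complete under randomized Turing reductions. The weight is easy to evaluate and has arbitrarily small contrast, and the operator is self-adjoint with well-conditioned eigenvalues. Unless PSPACE = BPP, the combination of accuracy and polylogarithmic cost that asymptotics provide on an interval has no general counterpart in two dimensions.

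The weight is specially constructed, and the theorem makes no claim about generic weights or moderate frequencies. It also does not show that the cost must grow like a power of $n$. We do not know whether the reduction can be made deterministic, or whether the result holds for a fixed analytic weight or for the Dirichlet Laplacian on a fixed smooth planar domain.
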